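# THE EXACT WORST-CASE NUMBER OF HEADS FOR LINEAR SELF-ATTENTION WITH WEIGHT DECAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training a linear self-attention layer with weight decay is a Burer-Monteiro factorization of a nuclear-norm regularized convex program. With $d$ features and $c$ outputs per token, $r=\min\{d^2,dc\}$ heads are known to suffice both for attaining the convex optimum and for excluding spurious local minima. We determine how far each bound can be lowered in the worst case, for all $d\ge2$ and $c\ge1$. Attaining the convex optimum takes exactly $r$ heads when $c\ne d$, and exactly $d^2-1$ heads when $c=d$. Excluding spurious local minima always takes exactly $r$ heads: for every $1\le m<r$, there are labels for which $m$ heads can attain the convex optimum and yet have a spurious local minimum. The lower bounds use the squared loss. They hold for every positive weight decay and every set of inputs that determines the attention map, which includes almost every sufficiently large dataset with at least two tokens per sample. They also hold on open sets of labels, except possibly for the local minima with $c=d$ and $m=d^2-1$.

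## 1 INTRODUCTION

Multi-head self-attention with linear activation and weight decay has a convex reformulation, in which all heads merge into one $d^2\times dc$ matrix with a nuclear-norm penalty (Sahiner et al., 2022). Sahiner et al. (2024) observed that the $m$-head network is the width-$m$ Burer-Monteiro (BM) factorization of this program. Their Corollary 3.8.1 concludes that there are no spurious local minima once $m\ge m^*$, for some $m^*\le r:=\min\{d^2,dc\}$. Its proof takes $m^*$ to be the rank of a convex solution.

The bound $r$ is simply the smaller side of the matrix, and there is good reason to expect a better one. Attention uses keys and values only through a symmetric Gram matrix. Almost half of the directions in the convex variable therefore have no effect on any prediction. These directions might be used to lower the rank of a solution, or to leave a local minimum. They also prevent us from importing the known counterexamples for BM factorization, which design the Hessian of the loss freely.

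We show that this redundancy saves at most one head in the worst case. For $d\ge2$, the exact numbers are as follows.

| Heads needed to | Previous upper bound | Exact, $c\ne d$ | Exact, $c=d$ |
|---|---|---|---|
| attain the convex optimum | $r$ | $r$ | $r-1$ |
| exclude spurious local minima | $r$ | $r$ | $r$ |

Our lower bounds allow any inputs that are *rich*, meaning that the predictions on them determine the attention map. Only the labels are chosen, so better conditioning of the inputs does not help.

### 1.1 CONTRIBUTIONS

- For $c=d\ge2$, we show that $d^2-1$ heads always attain the convex optimum. The reason is a commutator identity specific to the square case (Lemma 3.1).
- For rich data and the squared loss, we give open sets of labels that need $r$ heads when $c\neq d$, and $d^2-1$ heads when $c=d$ (Theorem 3.3).
- In the same setting, we construct spurious local minima for every $1\le m<r$, with labels for which $m$ heads can attain the convex optimum. Unless $c=d$ and $m=d^2-1$, the minima lie behind a barrier and occur on an open set of labels (Theorems 3.5 and 3.6).
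- It follows that the guarantee of Sahiner et al. (2024) is sharp with $m^*=r$, and fails with $m^*$ equal to the rank of a convex solution.

### 1.2 RELATED WORK

**Burer-Monteiro factorization.** The factorization is due to Burer & Monteiro (2003; 2005). The optimality of rank-deficient local minima appears in Bach et al. (2008) and Haeffele et al. (2014). Barvinok (1995) and Pataki (1998) lower the rank of a solution by moving to the boundary of the semidefinite cone. We use this step too, but in Lemma 3.1 the direction comes from an identity, since their dimension count does not provide one.

**Lower bounds on the width.** For general losses, matching the rank of the solution is already known to be insufficient (Srebro & Jaakkola, 2003; Zhang, 2022). The closest results with nuclear-norm regularization are those of Ouyang et al. (2025) and McRae & Zhang (2026), who give sharp conditions in terms of restricted condition numbers. In particular, Ouyang et al. obtain non-optimal second-order stationary points at every width below the smaller dimension. These examples choose the quadratic part of the loss. Ours is given, and it vanishes on some matrices of rank two. We follow Waldspurger & Waters (2020) in prescribing a multiplier and solving for the linear term. For sums of squares, Blekherman et al. (2024) give criteria for spurious points that do not depend on the inner product, which parallels our independence from the inputs.

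**Linear self-attention.** The bound $r$ for equivalence with the convex program is due to Sahiner et al. (2022). Yau et al. (2024) learn multi-head linear attention by regression on polynomial features, using up to $d^2$ heads. To our knowledge, the exact worst-case head counts with weight decay have not been determined before.

**Partial transposes.** Our multipliers are invariant under partial transposition. The sparsity pattern of the one for $c=d\geq3$ comes from the matrices with local diagonal orthogonal symmetry of Singh & Nechita (2021).

## 2 PRELIMINARIES

Throughout, $d\ge2$, $c\ge1$ and $\beta>0$. Superscripts denote blocks and brackets denote entries. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms. For a subspace $E$, we write $\mathrm{Sym}(E)$ for the symmetric matrices with range in $E$. A local minimum is *spurious* if it is not a global minimum of the same objective. Proofs are deferred to the Appendix.

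### 2.1 LINEAR SELF-ATTENTION AS A CONVEX PROGRAM

The inputs are $X_1,\dots,X_n\in\mathbb R^{s\times d}$, each with $s$ tokens, and $G_i:=X_i^\top X_i$. A layer with heads $U_j\in\mathbb R^{d\times d}$, $V_j\in\mathbb R^{d\times c}$ predicts
$$\sum_{j=1}^m X_iU_jX_i^\top X_iV_j=X_i\sum_{k,l=1}^dG_i[k,l]\,Z^{(k,l)}=:(\mathcal AZ)_i ,$$
where $Z^{(k,l)}=\sum_jU_j[\cdot,k]\,V_j[l,\cdot]\in\mathbb R^{d\times c}$. These blocks form $Z=UV^\top$, where the columns of $U\in\mathbb R^{d^2\times m}$ and $V\in\mathbb R^{dc\times m}$ are the vectorized heads.

A *loss* $F$ is a convex, differentiable, non-negative function of the predictions. The training objective and its convex counterpart are
$$\Phi_m(U,V)=F(\mathcal A(UV^\top))+\frac\beta2\left(\|U\|^2+\|V\|^2\right),\qquad \Psi(Z)=F(\mathcal AZ)+\beta\|Z\|_* . \tag{1}$$
The *squared loss* with labels $Y$ is $F(\cdot)=\frac12\|\cdot-Y\|^2$. We write $p^*=\min\Psi$.

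We have $\Phi_m(U,V)\ge\Psi(UV^\top)$, and every $Z$ of rank at most $m$ has a factorization giving equality. Hence $\min\Phi_m=p^*$ if and only if $\Psi$ has a minimizer of rank at most $m$. The following bound is known, and we include its short proof.

**Proposition 2.1.** *If $m\ge r$, then for all inputs and losses, every local minimum of $\Phi_m$ has value $p^*$.*

### 2.2 VISIBLE WEIGHTS AND RICH DATA

Define the orthogonal projection $\Pi$ by
$$(\Pi Z)^{(k,l)}=\tfrac12\left(Z^{(k,l)}+Z^{(l,k)}\right).$$
Let $\mathcal W$ be its range, and call the matrices in its kernel *invisible*. Since each $G_i$ is symmetric, $\mathcal A=\mathcal A\Pi$. The inputs are *rich* if $\mathcal A$ is injective on $\mathcal W$.

**Lemma 2.2.** *Almost all inputs are rich if $s\ge d$ and $n\ge d(d+1)/2$, or if $s\ge2$ and $n\ge d^2(d+1)/2$.*

Beyond this lemma, our constructions use only the kernel of $\mathcal A$. Transposition commutes with $\Pi$ and exchanges $U$ and $V$. When $c>d$ we therefore transpose, so that the blocks always have size $d_1\times d_2$ with $d_1=\max\{d,c\}$ and $d_2=\min\{d,c\}$. Then $Z$ has $r=dd_2$ columns.

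On rich data, the labels can prescribe any multiplier in $\mathcal W$.

**Lemma 2.3.** *Let the inputs be rich, let $\Lambda\in\mathcal W$, and let $Z_0$ be arbitrary. The labels $Y(\Lambda,Z_0):=\mathcal AZ_0+\beta(\mathcal A^*)^\dagger\Lambda$ satisfy*
$$\tfrac12\|\mathcal AZ-Y(\Lambda,Z_0)\|^2=\mathrm{const}+\tfrac12\|\mathcal A(Z-Z_0)\|^2-\beta\langle\Lambda,Z\rangle . \tag{2}$$
*If $\|\Lambda\|_2\le1$ and $E=\ker(I-\Lambda^\top\Lambda)$, then $g_\Lambda(Z):=\|Z\|_*-\langle\Lambda,Z\rangle$ is non-negative. It vanishes exactly on the matrices $\Lambda S$ with $S\in\mathrm{Sym}(E)$ and $S\succeq0$.*

## 3 EXACT HEAD COUNTS

### 3.1 ATTAINING THE CONVEX OPTIMUM

We begin with the one case in which the bound $r$ can be improved.

**Lemma 3.1.** *If $c=d$, then for all inputs and losses, $\Psi$ has a minimizer of rank at most $d^2-1$.*

The polar factor $\Lambda$ of an invertible minimizer lies in $\mathcal W$. For symmetric $T$, the commutator of $T\otimes I$ with $\Lambda$ is invisible. Because $\Lambda$ is square and orthogonal, moving along this commutator also preserves the nuclear norm until the rank drops. Accordingly, we set
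$$h:=\begin{cases}r,&c\ne d,\\ d^2-1,&c=d.\end{cases}$$

The next lemma is our main construction. Part (a) gives a face of the nuclear-norm ball, containing matrices of rank $h$, in which no direction is invisible. Parts (b) and (c) say that one off-diagonal direction is nevertheless almost invisible, while the two corresponding diagonal entries remain well determined.

**Lemma 3.2.** *There are a subspace $E$ of dimension $h$, orthonormal vectors $w_1,w_2\in E$ and a constant $C>0$ with the following property. For all small $t>0$, there is $\Lambda_t\in\mathcal W$ with $\|\Lambda_t\|_2=1$ and $\ker(I-\Lambda_t^\top\Lambda_t)=E$ such that*

*(a) the map $S\mapsto\Pi(\Lambda_tS)$ is injective on $\mathrm{Sym}(E)$;*

*(b) $|w_i^\top Sw_i|\le C\|\Pi(\Lambda_tS)\|$ for $i=1,2$ and all $S\in\mathrm{Sym}(E)$;*

*(c) $\|\Pi(\Lambda_t(w_1w_2^\top+w_2w_1^\top))\|\le Ct$.*

**Theorem 3.3.** *For all inputs and losses, $\min\Phi_h=p^*$. Conversely, for the squared loss, any rich inputs and any $\beta>0$, there is a non-empty open set of labels on which $\min\Phi_m>p^*$ for every $m<h$.*

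*Remark* 3.4. The lower bound needs many samples. The Barvinok-Pataki argument gives a minimizer whose rank $k$ satisfies $k(k+1)/2\le nsc$. For $c=s=d$, needing $d^2-1$ heads therefore forces $n\ge(d^2-1)/2$. Lemma 2.2 and Theorem 3.3 achieve it with $n=(d^2+d)/2$.

### 3.2 SPURIOUS LOCAL MINIMA

Too few heads may miss the convex optimum without having spurious local minima. We now show that such minima occur even when the network has enough heads to represent the optimum.

**Theorem 3.5.** *Fix rich inputs, $\beta>0$ and $1\le m<h$. For the squared loss, there is a non-empty open set of labels on which $\min\Phi_m=p^*$ and $\Phi_m$ has a spurious local minimum. Every continuous path from this local minimum to a global minimum passes through strictly larger objective values.*

These are spurious valleys in the sense of Venturi et al. (2019). To build them, we flip the sign of the almost invisible entry from Lemma 3.2. This barely changes the objective, but undoing the flip cheaply would take one more head.

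For $c=d$, the case $m=d^2-1$ remains. This many heads always attain the convex optimum, but they do not remove spurious local minima.

**Theorem 3.6.** *Fix rich inputs and $\beta>0$, and let $c=d$ and $m=d^2-1$. For the squared loss, there are labels for which $\Phi_m$ has a spurious local minimum.*

Together with Proposition 2.1, the two theorems give the exact threshold.

**Corollary 3.6.1.** *Fix rich inputs, $\beta>0$ and $m\ge1$, and use the squared loss. Then $\Phi_m$ is free of spurious local minima for all labels if and only if $m\ge\min\{d^2,dc\}$.*

*Remark* 3.7. In both theorems, $\Psi$ has a minimizer $Z^*$ with $\operatorname{rank}Z^*\le m$. They are therefore counterexamples, within linear self-attention, to the first assertion of Theorem 3.3 of Sahiner et al. (2024). The result of Burer & Monteiro (2005) used there identifies local minima of the factorization with local minima of the rank-constrained problem, and the latter need not be global. Our examples do not contradict the assertion about rank-deficient local minima.

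## 4 CONCLUSION

For linear self-attention with weight decay and $d\geq2$, the worst-case bound $\min\{d^2,dc\}$ admits exactly one improvement: when $c=d$, one head fewer suffices to attain the convex optimum. Our open sets of labels may be small, and we make no claim about typical labels or about which minima gradient descent finds. We also leave open whether Theorem 3.6 holds on an open set of labels.

## A PROOFS

For the squared loss, we use a standard consequence of continuity and coercivity.

**(S)** If $Y_j\to Y$, then any sequence of minimizers of $\Psi$ for the labels $Y_j$ is bounded, and its limit points are minimizers for $Y$. Likewise, the minimum of $\Phi_m$ over a fixed non-empty closed set is attained and is continuous in $Y$.

### A.1 PROOF OF PROPOSITION 2.1

*Proof.* By transposition, assume that $V$ has $r$ rows. At a local minimum, put $Z=UV^\top$ and $\Lambda=-\mathcal A^*\nabla F(\mathcal AZ)/\beta$. Stationarity gives $U=\Lambda V$ and $V=\Lambda^\top U$. Hence $\langle\Lambda,Z\rangle=\|U\|^2=\|V\|^2$.

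Suppose that $V\xi=0$ for a unit vector $\xi$. Then $U\xi=0$ as well. For unit vectors $u,v$, the perturbation $(\tau u\xi^\top,\tau v\xi^\top)$ changes $\Phi_m$ by $\beta\tau^2(1-u^\top\Lambda v)+o(\tau^2)$. Thus $\|\Lambda\|_2\le1$. If there is no such $\xi$, then $m=r$ and $V$ is invertible, so $\Lambda^\top\Lambda V=V$ gives $\|\Lambda\|_2=1$.

In both cases, convexity yields, for every $Z'$,
$$\Psi(Z')\ge F(\mathcal AZ)-\beta\langle\Lambda,Z'-Z\rangle+\beta\|Z'\|_*\ge F(\mathcal AZ)+\beta\langle\Lambda,Z\rangle=\Phi_m(U,V).\qquad\square$$

### A.2 PROOF OF LEMMA 2.2

*Proof.* Richness is the non-vanishing of some minor that is polynomial in the inputs, so one example suffices in each case. Put $A_Z(G)=\sum_{k,l}G[k,l]Z^{(k,l)}$. If $Z\in\mathcal W$ and $A_Z$ vanishes on all symmetric matrices, then $Z=0$.

In the first case, choose $X_i$ of full column rank whose Gram matrices span the symmetric matrices.

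In the second case, the output columns decouple, so we may take $c=1$. Then $\dim\mathcal W=d^2(d+1)/2$. Let $X$ have rows $x^\top,y^\top$ and otherwise zeros. The first entry of $XA_Z(X^\top X)$ is $x^\top A_Z(xx^\top)+x^\top A_Z(yy^\top)$. For non-zero $Z\in\mathcal W$, the part of this polynomial that is linear in $x$ is non-zero. Thus each new sample can be chosen to reduce $\dim(\mathcal W\cap\ker\mathcal A)$ until it reaches zero. $\square$

### A.3 PROOF OF LEMMA 2.3

*Proof.* Richness makes $\mathcal W$ the range of $\mathcal A^*$, so $\mathcal A^*(\mathcal A^*)^\dagger\Lambda=\Lambda$. Expanding the square gives (2).

For a compact singular value decomposition $Z=\sum_i\lambda_iu_iv_i^\top$, we have $g_\Lambda(Z)=\sum_i\lambda_i(1-u_i^\top\Lambda v_i)\ge0$. Equality forces $\Lambda v_i=u_i$ and $v_i\in E$, so $Z=\Lambda\sum_i\lambda_iv_iv_i^\top$. Conversely, $\Lambda$ is an isometry on $E$. Hence $\|\Lambda S\|_*=\operatorname{tr}S=\langle\Lambda,\Lambda S\rangle$ for every $S\succeq0$ in $\mathrm{Sym}(E)$. $\square$

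### A.4 PROOF OF LEMMA 3.1

*Proof.* Suppose that a minimizer $Z$ is invertible, and write $Z=\Lambda S$ with $\Lambda$ orthogonal and $S\succ0$. The nuclear norm is differentiable at $Z$, with gradient $\Lambda$. Since $Z$ minimizes this norm on $Z+\ker\Pi$, we have $\Lambda\in\mathcal W$. Equivalently, every slice $L_{ab}:=(\Lambda^{(k,l)}[a,b])_{k,l}$ is a symmetric matrix.

We first find a non-zero symmetric $M$ such that $\Lambda M$ is invisible. For a symmetric $T\in\mathbb R^{d\times d}$, let
$$M=\Lambda^\top(T\otimes I)\Lambda-T\otimes I .$$
Since $\Lambda\Lambda^\top=I$, we have $\Lambda M=(T\otimes I)\Lambda-\Lambda(T\otimes I)$. Its slices $TL_{ab}-L_{ab}T$ are antisymmetric, so it is invisible.

If this $M$ vanishes for all $T$, then every $L_{ab}$ is a multiple of the identity, and $\Lambda=I\otimes O$ for some $O$. In that case, take $M=K\otimes K$ with $K\neq0$ antisymmetric. This $M$ is symmetric, and $\Lambda M=K\otimes OK$ is invisible.

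In either case $\operatorname{tr}M=\langle\Lambda,\Lambda M\rangle=0$, so $M$ has a negative eigenvalue. Choose $\tau>0$ such that $S+\tau M$ is positive semidefinite and singular. The matrix $\Lambda(S+\tau M)$ has the same predictions as $Z$ and the same nuclear norm $\operatorname{tr}S$. It is therefore a singular minimizer. $\square$

### A.5 PROOF OF LEMMA 3.2

*Proof.* We treat three cases.

**Case 1: $c\ne d$.** Here $d_1>d_2$. Let $J$ consist of the first $d_2$ columns of $I_{d_1}$. Let $K\in\mathbb R^{d_1\times d_1}$ have $K[i,i+1]=1=-K[i+1,i]$ and zeros elsewhere. Define
$$O_k=(-1)^ke^{ktK}J,\qquad\Lambda_t=\operatorname{diag}(O_1,\dots,O_d)\in\mathcal W .$$
Its columns are orthonormal, so $E=\mathbb R^r$.

By the three-term recurrence, every complex eigenvector of $K$ has non-zero last coordinate. The eigenvalues of $K$ are therefore simple, and they lie in $i[-2,2]$. For $0<|\theta|\le1$, the matrix $e^{\theta K}$ thus has simple eigenvalues and the same eigenvectors.

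Let $t\le1/d$ and $k\ne l$, and put $T=O_k^\top O_l=\pm J^\top e^{(l-k)tK}J$. Suppose that $x$ is an eigenvector of the contraction $T$ with eigenvalue of modulus one. Then $e^{(l-k)tK}Jx$ lies in the range of $J$, so $Jx$ is an eigenvector of $e^{(l-k)tK}$. Its last coordinate is zero, which is impossible. Hence $T^j\to0$ as $j\to\infty$.

Now let $S$ be symmetric with $\Pi(\Lambda_tS)=0$. The block $B=S^{(k,l)}$ satisfies $O_kB+O_lB^\top=0$. For $k=l$, this gives $B=0$. For $k\ne l$, it gives $B=-TB^\top=TBT^\top$, and iterating gives $B=0$. This proves (a).

Let $w_k$ be the first coordinate vector of block $k$, for $k=1,2$. Then $w_k^\top Sw_k=(O_ke_1)^\top(\Lambda_tS)^{(k,k)}e_1$. Since $\Pi$ preserves diagonal blocks, (b) follows. Part (c) follows from $(O_1+O_2)e_1=O(t)$.

**Case 2: $c=d=2$.** Take $\Lambda_t=\operatorname{diag}(O_1,O_2)$ with $O_1=-I$, $O_2=oe_1^\top$ and $o=(\cos t,\sin t)^\top$. The space $E$ is spanned by the first block and the first coordinate of the second block, so it has dimension three.

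For $S\in\mathrm{Sym}(E)$, write $S^{(1,2)}=xe_1^\top$. If $\Pi(\Lambda_tS)=0$, then the diagonal blocks of $S$ vanish and $xe_1^\top=ox^\top$. The second column of this equation gives $x_2=0$. The first then gives $x_1\sin t=0$. This proves (a), and (b) and (c) follow as in Case 1.

**Case 3: $c=d\ge3$.** We index rows and columns by pairs, writing $Z[ak,bl]=Z^{(k,l)}[a,b]$, with coordinate vectors $e_{ak}$. Thus
$$(\Pi Z)[ak,bl]=\tfrac12\left(Z[ak,bl]+Z[al,bk]\right).$$
Fix a unit vector $v=\sum_av_ae_{aa}$ with $0<v_1<\dots<v_d$. For $a\ne b$, put
$$\varepsilon_{ab}=\operatorname{sign}(b-a),\qquad\sigma_{ab}=-tv_av_b,\qquad\gamma_{ab}=\varepsilon_{ab}\sqrt{1-\sigma_{ab}^2},$$
and put $\gamma_{aa}=1$, $\sigma_{aa}=0$. Define
$$Re_{ab}=\gamma_{ab}e_{ab}+\sigma_{ab}e_{ba},\qquad\Lambda_t=R-tvv^\top . \tag{3}$$

The matrix $R$ fixes each $e_{aa}$ and is a reflection on each plane $\operatorname{span}(e_{ab},e_{ba})$. It is thus symmetric and orthogonal, with $Rv=v$. Consequently $\Lambda_t$ agrees with $R$ on $E=v^\perp$, and its remaining singular value is $1-t$. Its only off-diagonal entries are $\Lambda_t[ab,ba]=\sigma_{ab}=\Lambda_t[aa,bb]$, so $\Lambda_t\in\mathcal W$.

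For (a), let $S$ be symmetric and suppose that $\Delta=RS$ is invisible. Invisibility and the symmetry of $S=R\Delta$ read
$$\Delta[ak,bl]=-\Delta[al,bk], \tag{4}$$
$$\gamma_{ak}\Delta[ak,bl]+\sigma_{ak}\Delta[ka,bl]=\gamma_{bl}\Delta[bl,ak]+\sigma_{bl}\Delta[lb,ak]. \tag{5}$$
Both relate only entries with the same multiset of four indices. We show that $\Delta$ vanishes on each multiset. In the list below, different letters denote different indices.

*Multiset $\{a,a,a,a\}$.* The single entry vanishes by (4).

*Multiset $\{a,a,a,b\}$.* By (4), $\Delta[aa,ba]=\Delta[ba,aa]=0$ and $\Delta[aa,ab]=-\Delta[ab,aa]$. Equation (5) at $[ba,aa]$ gives $\sigma_{ab}\Delta[ab,aa]=0$.

*Multiset $\{a,a,b,b\}$.* Equation (5) at $[aa,bb]$ gives $\Delta[aa,bb]=\Delta[bb,aa]=:x$. By (4), $\Delta[ab,ba]=\Delta[ba,ab]=-x$ and $\Delta[ab,ab]=\Delta[ba,ba]=0$. Equation (5) at $[ab,ba]$ now gives $2\gamma_{ab}x=0$. This argument also applies at $t=0$.

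*Multiset $\{a,a,b,f\}$.* By (4), $\Delta[ba,fa]=\Delta[fa,ba]=0$. The other ten entries are
$$\begin{aligned}
x&=\Delta[aa,bf]=-\Delta[af,ba],&x'&=\Delta[aa,fb]=-\Delta[ab,fa],\\
y&=\Delta[bf,aa]=-\Delta[ba,af],&y'&=\Delta[fb,aa]=-\Delta[fa,ab],\\
z&=\Delta[ab,af]=-\Delta[af,ab].
\end{aligned}$$
Equation (5) at $[ba,fa]$ gives $\sigma_{ab}x'=\sigma_{af}x$. Hence $(x,x')=(v_b,v_f)\,\omega$ for a scalar $\omega$. At $[aa,bf]$ and $[aa,fb]$, it gives $x=\gamma_{bf}y+\sigma_{bf}y'$ and $x'=\sigma_{bf}y-\gamma_{bf}y'$. Inverting this reflection,
$$y=(\varepsilon_{bf}v_b+O(t))\,\omega,\qquad y'=(-\varepsilon_{bf}v_f+O(t))\,\omega .$$
At $[ab,fa]$ and $[ba,af]$, equation (5) gives
$$\sigma_{af}z=\gamma_{ab}x'+\gamma_{af}y',\qquad\sigma_{ab}z=-\gamma_{ab}y-\gamma_{af}x. \tag{6}$$
Multiply the first equation by $v_b$ and the second by $v_f$, and subtract. The result is
$$\Big(v_bv_f\big[\varepsilon_{ab}+\varepsilon_{af}+\varepsilon_{bf}(\varepsilon_{ab}-\varepsilon_{af})\big]+O(t)\Big)\,\omega=0 .$$
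The square bracket equals $\pm2$. For small $t>0$ we obtain $\omega=0$, and then $z=0$ by (6).

*Four distinct indices.* Relabel them $1,2,3,4$ in increasing order. By (4), there are twelve numbers $x_{ab}$ such that $\Delta[ak,bl]=\varepsilon_{kl}x_{ab}$ whenever $\{a,b,k,l\}=\{1,2,3,4\}$. Suppose that solutions of norm one exist along a sequence $t\to0$, and pass to a limit $\bar x\ne0$. Since $\gamma_{ab}=\varepsilon_{ab}+O(t^2)$, equation (5) becomes
$$\varepsilon_{kl}(\varepsilon_{ak}x_{ab}+\varepsilon_{bl}x_{ba})=t\,(v_av_k\varepsilon_{al}x_{kb}-v_bv_l\varepsilon_{bk}x_{la})+O(t^2). \tag{7}$$
Each pair $(a,b)$ gives two equations, one for each order of $k,l$. Letting $t\to0$ gives
$$\bar x_{13}=\bar x_{31}=\bar x_{24}=\bar x_{42}=0,$$
$$\bar x_{21}=-\bar x_{12},\qquad\bar x_{43}=-\bar x_{34},\qquad\bar x_{41}=\bar x_{14},\qquad\bar x_{32}=\bar x_{23}.$$
Now add the two equations (7) for each of $(a,b)=(1,2),(3,4),(1,4)$, and subtract them for $(2,3)$. The left sides cancel exactly. Divide by $t$ and pass to the limit. With $A=v_1v_3$ and $B=v_2v_4$, the four results are
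$$B\bar x_{14}=A\bar x_{23},\qquad A\bar x_{14}=B\bar x_{23},\qquad B\bar x_{12}=A\bar x_{34},\qquad A\bar x_{12}=B\bar x_{34}.$$
As $0<A<B$, they force $\bar x=0$, a contradiction.

There are finitely many multisets, so (a) holds for all small $t>0$.

Finally, take $w_1=e_{21}$ and $w_2=e_{23}$, which lie in $E$. The map $S\mapsto\Pi(RS)$ on symmetric matrices is block diagonal with respect to the multisets. Its blocks of type $\{a,a,b,b\}$ are injective at $t=0$, so their smallest singular values are bounded below for small $t$. The entries $S[21,21]$ and $S[23,23]$ are of this type, which gives (b). Moreover,
$$R(w_1w_2^\top+w_2w_1^\top)=e_{23}e_{21}^\top-e_{21}e_{23}^\top+O(t).$$
The leading term is invisible, which gives (c). $\square$

### A.6 PROOF OF THEOREM 3.3

*Proof.* The upper bound follows from $\operatorname{rank}Z\le r$ and Lemma 3.1.

For the lower bound, fix $\Lambda=\Lambda_t$ from Lemma 3.2. Let $P_E$ be the orthogonal projector onto $E$, and use the labels $Y(\Lambda,\Lambda P_E)$. By Lemma 2.3, the minimizers of $\Psi$ are the matrices $\Lambda S$ with $S\succeq0$ in $\mathrm{Sym}(E)$ and $\mathcal A(\Lambda(S-P_E))=0$. By richness and (a), the only minimizer is $\Lambda P_E$, which has rank $h$. By (S), all minimizers for nearby labels are close to it, so they have rank at least $h$. $\square$

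### A.7 PROOF OF THEOREM 3.5

*Proof.* By richness, there are $\kappa_1,\kappa_2>0$ with $\kappa_1\|\Pi Z\|\le\|\mathcal AZ\|\le\kappa_2\|\Pi Z\|$ for all $Z$. Take $C$ from Lemma 3.2 and put $\delta=\kappa_1/(2C)$. Fix a small $t$ with $2\kappa_2Ct<\delta$, and write $\Lambda=\Lambda_t$.

Since $m<h$, we can extend $w_1,w_2$ to orthonormal vectors $w_1,\dots,w_{m+1}\in E$. For $L>0$, define the rank-$m$ matrices
$$S_\pm=(w_1\pm w_2)(w_1\pm w_2)^\top+L\sum_{j=3}^{m+1}w_jw_j^\top .$$
Part (c) gives
$$\|\mathcal A(\Lambda(S_--S_+))\|<\delta. \tag{8}$$

**Step 1: a barrier within the face.** We claim that, for large $L$, no $S\in\mathrm{Sym}(E)$ satisfies
$$\operatorname{rank}S\le m,\qquad w_1^\top Sw_2=0,\qquad\|\mathcal A(\Lambda(S-S_+))\|\le\delta. \tag{9}$$
For such an $S$, part (b) gives $w_i^\top Sw_i\ge1/2$ for $i=1,2$. Part (a) gives $\|S-S_+\|\le B$, with $B$ independent of $L$. The compression of $S$ to $w_1,\dots,w_{m+1}$ therefore has the form
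$$\begin{bmatrix}D&N\\N^\top&LI+N'\end{bmatrix},\qquad D\succeq\tfrac12I_2,\qquad\|N\|,\|N'\|\le B .$$
For $L>B+2B^2$, it is positive definite by the Schur complement criterion. (For $m=1$, only $D$ is present.) This contradicts $\operatorname{rank}S\le m$. Fix such an $L$.

**Step 2: a barrier in the whole space.** For $\alpha>0$, use the labels $Y_0=Y(\Lambda,\alpha\Lambda S_+)$. As in A.6, the unique minimizer of $\Psi$ is $\alpha\Lambda S_+$. Lemma 2.3 gives
$$\frac{\Psi(\alpha Z)-p^*}{\alpha^2}=\frac12\|\mathcal A(Z-\Lambda S_+)\|^2+\frac\beta\alpha\,g_\Lambda(Z). \tag{10}$$
Let $\ell(Z)=w_1^\top\Lambda^\top Zw_2$, so that $\ell(\Lambda S)=w_1^\top Sw_2$ for $S\in\mathrm{Sym}(E)$.

We claim that, for small $\alpha$, the quantity (10) exceeds $\delta^2/2$ whenever $\operatorname{rank}Z\le m$ and $\ell(Z)=0$. Otherwise, there are violating matrices $Z_\alpha$ along a sequence $\alpha\to0$. By (10), $\Pi Z_\alpha$ is bounded and $g_\Lambda(Z_\alpha)\to0$. Hence $\|Z_\alpha\|_*=g_\Lambda(Z_\alpha)+\langle\Lambda,\Pi Z_\alpha\rangle$ is bounded. Any limit point is a zero of $g_\Lambda$, so it equals $\Lambda S$ for some $S$ satisfying (9). This contradicts Step 1. Fix such an $\alpha$.

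**Step 3: the local minimum.** Let $\mu_+,\mu_-,\mu_0$ be the minima of $\Phi_m$ over the sets where $\ell(UV^\top)$ is non-negative, non-positive and zero, respectively. The unique convex minimizer has rank $m$ and $\ell>0$, so $\mu_+=p^*<\mu_-$. The matrix $\alpha\Lambda S_-$ has rank $m$ and $\ell<0$. By (8), (10) and Step 2,
$$\mu_-\le\Psi(\alpha\Lambda S_-)<p^*+\alpha^2\delta^2/2<\mu_0 .$$
By (S), the inequalities $\mu_+<\mu_-<\mu_0$ persist on an open neighborhood $\mathcal O$ of $Y_0$.

For labels in $\mathcal O$, a minimizer over $\{\ell\le0\}$ must have $\ell<0$. It is therefore a local minimum of $\Phi_m$, and it is spurious because $\mu_+<\mu_-$. All global minima have $\ell>0$. Every path to one of them crosses $\{\ell=0\}$, where $\Phi_m\ge\mu_0>\mu_-$.

**Step 4: keeping the convex optimum attainable.** It remains to find an open subset of $\mathcal O$ on which $\Psi$ has a minimizer of rank at most $m$.

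For $\Lambda'\in\mathcal W$ near $\Lambda$, let $P(\Lambda')$ be the spectral projector of $\Lambda'^\top\Lambda'$ for its $h$ eigenvalues near one. Let $Q(\Lambda')$ be the polar factor of $P(\Lambda')|_E$. It is an isometry from $E$ onto the range of $P(\Lambda')$, it depends smoothly on $\Lambda'$, and $Q(\Lambda)$ is the inclusion. Define
$$\Theta(\Lambda')=Q(\Lambda')^\top\Lambda'^\top\Lambda'\,Q(\Lambda')\in\mathrm{Sym}(E).$$
Because $Q^\top Q$ is constant, the derivative of $\Theta$ at $\Lambda$ is $H\mapsto P_E(H^\top\Lambda+\Lambda^\top H)P_E$. A matrix $S\in\mathrm{Sym}(E)$ orthogonal to its image satisfies $\Pi(\Lambda S)=0$. By (a), $\Theta$ is therefore a submersion at $\Lambda$.

Let $P'$ project onto $E\cap\ker S_+$. For small $\eta>0$, we can now choose $\Lambda^\eta\in\mathcal W$ with $\Theta(\Lambda^\eta)=P_E-\eta P'$ and $\Lambda^\eta\to\Lambda$ as $\eta\to0$. This matrix has norm one and exactly $m$ singular values equal to one. Put
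$$Z^\eta=\alpha\Lambda^\eta Q(\Lambda^\eta)S_+Q(\Lambda^\eta)^\top,\qquad Y^\eta=Y(\Lambda^\eta,Z^\eta),$$
and fix $\eta$ small enough that $Y^\eta\in\mathcal O$. By Lemma 2.3, every minimizer for $Y^\eta$ has predictions $\mathcal AZ^\eta$.

Let $Z$ be a minimizer for labels $Y$ near $Y^\eta$. By (S), the matrix $\mathcal A^*(Y-\mathcal AZ)/\beta$ is close to $\Lambda^\eta$, so at most $m$ of its singular values equal one. This matrix is a subgradient of the nuclear norm at $Z$. Hence $\operatorname{rank}Z\le m$. $\square$

### A.8 PROOF OF THEOREM 3.6

*Proof.* Use the pair indices of A.5, and put $e=e_{11}$. Let $D$ be diagonal, with $D[ak,ak]=-1$ if $a\ge2$ and $k=1$, and $D[ak,ak]=1$ otherwise. Let $V_0$ be the identity matrix with the column $e$ deleted, and put
$$U_0=DV_0,\qquad Z_0=U_0V_0^\top=D-ee^\top,\qquad\Lambda=D+tee^\top .$$
The matrix $\Lambda$ is diagonal, so it lies in $\mathcal W$. We use the labels $Y(\Lambda,Z_0)$, with $t>0$ to be chosen.

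Write $Z=UV^\top$ and $N=U-DV$. By (2),
$$\Phi_m(U,V)-\Phi_m(U_0,V_0)=\tfrac12\|\mathcal A(Z-Z_0)\|^2+\tfrac\beta2\|N\|^2-\beta t\,e^\top Ze. \tag{11}$$
Put $\rho=\|\mathcal A(Z-Z_0)\|+\|N\|$. We show that $e^\top Ze=O(\rho^2)$ near $(U_0,V_0)$, where neither the neighborhood nor the constant depends on $t$.

Let $S=VV^\top$. Since $Z=DS+NV^\top$, richness shows that $B:=\Pi(DS-Z_0)$ is $O(\rho)$. For $b,l\ge2$,
$$S[11,b1]=B[11,b1],\qquad S[11,1l]=B[11,1l],\qquad S[11,bl]=B[11,bl]+B[bl,11].$$
In the last identity, the terms $S[1l,b1]$ cancel because $D$ has opposite signs at $1l$ and $b1$. Thus all off-diagonal entries in row $11$ of $S$ are $O(\rho)$.

These entries form the vector $V'\xi$, where $\xi=V^\top e$ and $V'$ is $V$ with row $11$ deleted. Near $V_0$, the square matrix $V'$ is close to the identity, so $\xi=O(\rho)$. Therefore
$$e^\top Ze=\|\xi\|^2+e^\top N\xi=O(\rho^2).$$
For small $t>0$, the right side of (11) is thus non-negative near $(U_0,V_0)$, and this point is a local minimum.

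For small $\tau>0$, equation (2) gives $\Psi(Z_0+\tau ee^\top)-\Psi(Z_0)=-\beta t\tau+O(\tau^2)<0$. Hence $\Phi_m(U_0,V_0)=\Psi(Z_0)>p^*$. Lemma 3.1 gives $\min\Phi_m=p^*$, so the local minimum is spurious. $\square$
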